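# SHORT PROOFS OF THE REGRET BOUND FOR GAUSSIAN PROCESS BANDITS WITH HEAVY TAILS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider Gaussian process (GP) bandits whose noise has a finite $(1+\epsilon)$-moment, $\epsilon\in(0,1]$. A recent theorem states that the chaining algorithm HT-ChainPE has regret $\widetilde{\mathcal O}\big((1\vee\gamma_T)^{\frac{1+3\epsilon}{2(1+\epsilon)}}T^{\frac1{1+\epsilon}}\big)$, where $T$ is the horizon and $\gamma_T$ is the maximum information gain. Its proof rests on Talagrand's ellipsoid theorem from generic chaining. We give a short elementary proof for the same algorithm under the same assumptions, replacing the ellipsoid theorem by one comparison of Gaussian measures. We also show that the rate itself requires no chaining, experimental design, or elimination. GP-UCB attains it when each reward is clipped once at a suitable level. This second proof takes about a page and gives an absolute constant with no additional factor of $\log T$.

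## 1 INTRODUCTION

In a GP bandit problem, a learner maximizes an unknown function in a reproducing kernel Hilbert space (RKHS) from noisy evaluations (Srinivas et al., 2010). When the noise has only a $(1+\epsilon)$-moment, large observations must be damped, and damping introduces bias. Chowdhury & Gopalan (2019) balanced these effects to obtain regret $\widetilde{\mathcal O}(\gamma_TT^{\frac1{1+\epsilon}})$.

Anonymous (2026, Theorem 6) lowered the exponent of $\gamma_T$ to $\frac{1+3\epsilon}{2(1+\epsilon)}$ with heavy-tailed chaining phased elimination (HT-ChainPE). Their proof, the only one we know for general kernels, occupies about fifteen pages. It embeds the active set in a Hilbert ellipsoid, bounds a generic chaining functional by the ellipsoid theorem (Talagrand, 2021), and transfers the bound from admissible partitions to the algorithm's nets. This suggests a question:

*Does the improved dependence on $\gamma_T$ have an elementary explanation?*

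We give two independent answers, compared in Table 1.

- **The theorem as stated (Theorem 4).** We prove the bound for the unmodified HT-ChainPE. The only geometric fact needed is that farthest-point nets are separated, and a separated set can be counted directly. No chaining functional, admissible partition, or optimal covering appears.
- **The rate without chaining (Theorem 5).** We prove the same rate for GP-UCB with clipped rewards. The argument is a bias–variance calculation followed by one supermartingale inequality. It also allows martingale noise and changing action sets.

Table 1: Ingredients of the proofs.

| | Anonymous (2026) | Theorem 4 | Theorem 5 |
|---|---|---|---|
| Algorithm | HT-ChainPE | HT-ChainPE | Clipped GP-UCB |
| Geometry | Ellipsoid theorem, admissible partitions, $k$-center approximation | Disjoint translates of one set | No nets |
| Concentration | Clipping bias and Freedman's inequality | Markov's inequality | Ville's inequality |

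## 2 RELATED WORK

Bubeck et al. (2013) studied heavy-tailed bandits with finitely many arms. For linear bandits in dimension $d$, Tajdini et al. (2025) obtained the factor $d^{\frac{1+3\epsilon}{2(1+\epsilon)}}$ by experimental design and phased elimination. Anonymous (2026) extended this rate to general kernels.

Our proof of Theorem 4 keeps the error decomposition, the elimination argument, and the random-design comparison with $\gamma_T$ from Anonymous (2026), all reproved below. The design certificate is due to Kiefer & Wolfowitz (1960), and the separation of farthest-point nets to Gonzalez (1985). The two replacement arguments are also classical. The Gaussian translation argument is Talagrand's proof of the dual Sudakov inequality (see Ledoux & Talagrand, 1991, Section 3.3). The exponential-moment treatment of a clipped mean follows Catoni (2012) and its $p$-th moment version by Chen et al. (2021). Our observation is that these tools suffice.

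Truncating a reward at a level inversely proportional to the current uncertainty is not new. Xue et al. (2023) do so for generalized linear bandits and obtain regret $\widetilde{\mathcal O}(dT^{\frac1{1+\epsilon}})$. Park & Lee (2024) use query-dependent truncation for GP bandits, with regret linear in $\gamma_T$. The threshold of Xue et al. grows like $\sqrt d$, whereas ours decreases with $\gamma_T$ when $\epsilon<1$. To our knowledge, it has not been observed that this tuning gives the improved rate. Tajdini et al. (2026) use the corresponding bias–variance balance in regression with independent samples. Our Lemma 9 is a variant of the self-normalized inequality of Martinez-Taboada et al. (2025), which builds on Pinelis (1994). We prove it directly.

## 3 PROBLEM FORMULATION

Let $\mathcal X\subseteq\mathbb R^d$ be nonempty and compact. Let $k$ be a continuous positive semidefinite kernel on $\mathcal X$, with RKHS $\mathcal H_k$ and feature map $\phi(x):=k(x,\cdot)$. In round $t\le T$, the learner chooses $x_t$ and receives $y_t=f(x_t)+\eta_t$. Its regret is $R_T:=\sum_{t\le T}(f(x^\star)-f(x_t))$, where $x^\star$ maximizes $f$. Write $\mathcal F_t$ for the history through round $t$, and $\mathbb E_t:=\mathbb E[\,\cdot\mid\mathcal F_{t-1},x_t]$.

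**Assumption 1 (RKHS regularity).** *We have $\|f\|\le B$ and $k(x,x)\le1$ on $\mathcal X$.*

**Assumption 2 (Heavy-tailed noise).** *The $\eta_t$ are identically distributed, and each is independent of $(\mathcal F_{t-1},x_t)$. They satisfy $\mathbb E_t\eta_t=0$ and $\mathbb E_t|\eta_t|^{1+\epsilon}\le v$, where $\epsilon\in(0,1]$.*

**Notation.** Unmarked norms and inner products are those of $\mathcal H_k$. For a positive operator $S$, put $\|u\|_S^2:=\langle u,Su\rangle$. Let $\operatorname{clip}_\tau$ be the projection onto $[-\tau,\tau]$. Set
$$p:=1+\epsilon,\qquad q:=\frac{\epsilon}{1+\epsilon}\in\Big(0,\frac12\Big],\qquad \bar v:=2^\epsilon(B^p+v),\qquad M:=\bar v^{1/p}.$$
Thus $\frac1p=1-q$ and $\frac{1+3\epsilon}{2(1+\epsilon)}=\frac12+q$. The assumptions give
$$|f|\le B\le M,\qquad \mathbb E_ty_t=f(x_t),\qquad \mathbb E_t|y_t|^p\le M^p.\tag{1}$$

**Kernel complexity.** Define
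$$\gamma_T:=\sup_{x_1,\dots,x_T}\tfrac12\log\det\big(I+[k(x_i,x_j)]_{i,j\le T}\big),\qquad \Gamma:=3(1\vee\gamma_T).$$
For a query sequence, put
$$W_t:=I+\sum_{i\le t}\phi(x_i)\otimes\phi(x_i),\qquad \sigma_t(x):=\|\phi(x)\|_{W_t^{-1}},\qquad s_t:=\sigma_{t-1}(x_t)\le1.$$

**Lemma 3 (Potential bound; Srinivas et al., 2010).** *Every query sequence satisfies $\sum_{t\le T}s_t^2\le\Gamma$.*

*Proof.* On the span of $\phi(x_1),\dots,\phi(x_T)$, we have $\det W_t=(1+s_t^2)\det W_{t-1}$ and $\det W_T=\det(I+[k(x_i,x_j)])$. Hence $\sum_t\log(1+s_t^2)\le2\gamma_T$. Now use $u\le\frac32\log(1+u)$ on $[0,1]$. □

## 4 ALGORITHMS

Fix $\delta\in(0,1)$. All ties are broken measurably.

### 4.1 HT-ChainPE

We restate Algorithms 1–3 of Anonymous (2026). They contain an unspecified, sufficiently large constant $C=C_\epsilon$. We allow any $C\ge4/\sqrt q$.

Set $\lambda:=8/T$, $\Delta_\ell:=B2^{-\ell}$, $\delta_\ell:=6\delta/(\pi^2\ell^2)$, and $\mathcal X_1:=\mathcal X$. While rounds remain, phase $\ell=1,2,\dots$ performs the following steps. We omit the phase index from most quantities.

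1. **Design.** Choose a distribution $w$ on $\mathcal X_\ell$ maximizing the Fredholm determinant $\det(I+A/\lambda)$, where $A:=\mathbb E_{x\sim w}[\phi(x)\otimes\phi(x)]$. Put $V:=A+\lambda I$ and $d_w:=\operatorname{Tr}(V^{-1}A)$. If $B\sqrt{\lambda d_w}>\Delta_\ell/4$, draw all remaining queries from $w$ and stop.

2. **Nets.** Write $\|g\|_w$ for the $L^2(w)$ norm, and set
$$g_a(x):=\langle\phi(a),V^{-1}\phi(x)\rangle,\qquad \rho(a,a'):=\|g_a-g_{a'}\|_w,$$
$$Q:=(1\vee d_w)^{\frac12+q},\qquad J:=\big\lceil q^{-1}\log_2(2^{\ell+3}CQ)\big\rceil.$$
Start from $\mathcal N_0=\{a_0\}\subseteq\mathcal X_\ell$. For $1\le j\le J$, extend $\mathcal N_{j-1}$ to $\mathcal N_j$ by repeatedly adding a point of $\mathcal X_\ell$ that is $\rho$-farthest from the current net. Stop adding at $2^{2^j}$ points, or when that distance is zero. Let $\pi_j(a)$ be a point of $\mathcal N_j$ nearest to $a$, and define
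$$r_j:=\sup_{a\in\mathcal X_\ell}\rho(a,\pi_j(a)),\qquad G^2:=\sup_{a\in\mathcal X_\ell}\sum_{j=1}^J4^{jq}\rho(\pi_j(a),\pi_{j-1}(a))^2.$$

3. **Phase length.** Put $u_0:=\log(4/\delta_\ell)$, $u_*:=\log(4J/\delta_\ell)$, and $u_j:=8\cdot2^j+u_*$ for $j\ge1$. Define
$$H:=CM\big[1+\sqrt{d_w}\,u_0^q+G(\sqrt J+u_*^q)\big],\qquad \beta(n):=Hn^{-q}+B\sqrt{\lambda d_w}+Br_J.\tag{2}$$
Let $n=n_\ell$ be the least positive integer with $\beta(n)\le\Delta_\ell$, and put $\beta_\ell:=\beta(n_\ell)$. If fewer than $n$ rounds remain, draw all remaining queries from $w$ and stop.

4. **Estimation.** Query $n$ independent points from $w$, and index this phase's data as $(x_i,y_i)_{i\le n}$. Define
$$\widehat\theta(g,u):=\frac1n\sum_{i=1}^n\operatorname{clip}_\tau\big(g(x_i)y_i\big),\qquad \tau:=M\|g\|_w(n/u)^{1/p},$$
$$\widehat f(a):=\widehat\theta(g_{a_0},u_0)+\sum_{j=1}^J\widehat\theta\big(g_{\pi_j(a)}-g_{\pi_{j-1}(a)},u_j\big).$$

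5. **Elimination.** Let $\mathcal X_{\ell+1}$ be the closure of $\{a\in\mathcal X_\ell:\widehat f(a)\ge\sup_{\mathcal X_\ell}\widehat f-2\beta_\ell\}$.

The function $\widehat f$ takes finitely many values, so every active set is nonempty and compact. Farthest points exist because $\rho$ is continuous. Appendix A verifies that $w$ and $n_\ell$ exist.

### 4.2 Clipped GP-UCB

Set
$$L:=\log\frac e\delta,\qquad b:=ML^{q-1}\Big(\frac T\Gamma\Big)^{\frac12-q},\qquad \alpha:=bL\sqrt\Gamma=M(L\Gamma)^qT^{\frac12-q}.\tag{3}$$
Starting from $\mu_0:=0$, round $t$ computes
$$x_t\in\operatorname*{arg\,max}_{x\in\mathcal X}\{\mu_{t-1}(x)+5\alpha\,\sigma_{t-1}(x)\},\qquad z_t:=\operatorname{clip}_{b/s_t}(y_t),\qquad \mu_t:=W_t^{-1}\sum_{i\le t}z_i\phi(x_i).$$
If $s_t=0$, then $\phi(x_t)=0$ and $f(x_t)=0$, and we take $z_t:=0$. The functions $\mu_t$ and $\sigma_t$ are the usual GP posterior mean and standard deviation for the clipped data, with unit noise variance.

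## 5 THEORETICAL RESULTS

The first result is Theorem 6 of Anonymous (2026), with its logarithmic factor written out.

**Theorem 4 (Regret of HT-ChainPE).** *Under Assumptions 1 and 2, with probability at least $1-\delta$, HT-ChainPE satisfies*
$$R_T\le C'\Lambda\,\bar v^{\frac1{1+\epsilon}}(1\vee\gamma_T)^{\frac{1+3\epsilon}{2(1+\epsilon)}}T^{\frac1{1+\epsilon}},\qquad \Lambda:=\log(eT)+\sqrt{\log(eT)}\,\Big(\log\frac e\delta\Big)^{\frac\epsilon{1+\epsilon}},$$
*where $C'$ depends only on $\epsilon$ and $C$.*

Appendix A gives the proof. The exponent comes from two bounds on the net radii, $r_j\le2\sqrt{d_w}$ and $r_j\le4d_w2^{-j/2}$. Level $j$ contributes about $2^{jq}r_j$ to the error. The resulting bound is largest near $2^j=d_w$, where it is of order $d_w^{1/2+q}$.

**Theorem 5 (Regret of clipped GP-UCB).** *Under Assumption 1 and the moment conditions (1), with probability at least $1-\delta$, clipped GP-UCB satisfies*
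$$R_T\le30\,\bar v^{\frac1{1+\epsilon}}(1\vee\gamma_T)^{\frac{1+3\epsilon}{2(1+\epsilon)}}T^{\frac1{1+\epsilon}}\Big(\log\frac e\delta\Big)^{\frac\epsilon{1+\epsilon}}.$$

Appendix B gives the proof and can be read without Appendix A.

**Scope of Theorem 5.** The noise need not be independent or identically distributed. The proof is unchanged if each round offers its own compact subset of $\mathcal X$, recorded in the history, and regret is measured against the best offered point. Unlike HT-ChainPE, the algorithm uses $\gamma_T$, which is determined by the known $k$, $\mathcal X$, and $T$. Any upper bound may replace $\gamma_T$ in both the algorithm and the theorem.

## 6 CONCLUSION

The regret bound for HT-ChainPE follows from first-order optimality of the design, a Gaussian packing argument, and Markov's inequality. The same rate is attained by GP-UCB once the clipping level accounts for the information gain. We do not address the lower bounds of Anonymous (2026) or the optimality of the exponent of $\gamma_T$.

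## A PROOF OF THE UPPER BOUND FOR HT-CHAINPE

In Sections A.1–A.3, we fix a phase and condition on the preceding history.

### A.1 Experimental design

We use three basic facts about a trace-class operator $S$ (Simon, 2005, Chapter 3). The determinant $\det(I+S)$ is multiplicative, is continuous in trace norm, and satisfies $\det(I+sS)=1+s\operatorname{Tr}S+O(s^2)$ as $s\to0$.

**Lemma 6 (Design).** *A maximizing design exists. Every maximizer satisfies $\|\phi(a)\|_{V^{-1}}^2\le d_w\le\Gamma$ for all $a\in\mathcal X_\ell$.*

*Proof.* **Existence.** The map $x\mapsto\phi(x)\otimes\phi(x)$ is trace-norm continuous on the compact set $\mathcal X_\ell$. The objective is therefore continuous on the weakly compact set of distributions on $\mathcal X_\ell$.

**First inequality.** Mixing $w$ with the point mass at $a$, with weights $1-s$ and $s$, multiplies the objective by
$$\det\big(I+sV^{-1}(\phi(a)\otimes\phi(a)-A)\big)=1+s\big(\|\phi(a)\|_{V^{-1}}^2-d_w\big)+O(s^2).$$
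At a maximizer, the coefficient of $s$ cannot be positive.

**Second inequality.** Form $W_t$ and $s_t$ from an auxiliary sequence of $T$ independent draws from $w$. Let $(\zeta_i,e_i)$ be the eigenpairs of $A$, with the $e_i$ orthonormal. By Cauchy–Schwarz,
$$\mathbb E\|e_i\|^2_{W_{t-1}^{-1}}\ge\frac1{\mathbb E\|e_i\|^2_{W_{t-1}}}=\frac1{1+(t-1)\zeta_i}\ge\frac1{T(\lambda+\zeta_i)}.$$
Hence $\mathbb Es_t^2=\sum_i\zeta_i\,\mathbb E\|e_i\|^2_{W_{t-1}^{-1}}\ge d_w/T$. Sum over $t$ and apply Lemma 3. □

### A.2 Farthest-point nets

**Lemma 7 (Net radii).** *For $0\le j\le J$, we have $r_j\le4Q2^{-jq}$. Consequently, $G\le10Q\sqrt J$ and $Br_J\le\Delta_\ell/4$.*

*Proof.* **Proof outline.** Separated points give disjoint translates of one symmetric set, and the Gaussian measures of these translates sum to at most one.

**Diameter.** Put $\psi(a):=V^{-1/2}\phi(a)$ and $\Sigma:=V^{-1/2}AV^{-1/2}$. Then $0\preceq\Sigma\preceq I$ and $\operatorname{Tr}\Sigma=d_w$. The definition of $g_a$ and Lemma 6 give
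$$\rho(a,a')=\|\psi(a)-\psi(a')\|_\Sigma,\qquad \|g_a\|_w=\|\psi(a)\|_\Sigma\le\|\psi(a)\|\le\sqrt{d_w}.\tag{4}$$
Thus $r_j\le2\sqrt{d_w}$ for all $j$, which settles $j=0$.

**Packing.** Let $j\ge1$ and $r_j>0$. Each point added to the net was at distance at least $r_j$ from all earlier points. Adjoining one more farthest point gives $N=2^{2^j}+1$ points $a_1,\dots,a_N$ with pairwise distances at least $r_j$.

Let $Z$ be a standard Gaussian vector in the finite-dimensional space $E:=\operatorname{span}\{\psi(a_i)\}$. Define
$$\mathcal U:=\{u\in E:\|u\|_\Sigma<2\sqrt{d_w}\},\qquad c_i:=\frac{4\sqrt{d_w}}{r_j}\,\psi(a_i).$$
Since $\mathbb E\|Z\|_\Sigma^2\le\operatorname{Tr}\Sigma=d_w$, Markov's inequality gives $\mathbb P(Z\in\mathcal U)\ge\frac34$. The translates $c_i+\mathcal U$ are disjoint, because their centers are at $\Sigma$-distance at least $4\sqrt{d_w}$. Shifting the Gaussian density and using $\mathcal U=-\mathcal U$, we obtain
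$$1\ge\sum_{i=1}^N\mathbb P(Z\in c_i+\mathcal U)=\sum_{i=1}^Ne^{-\|c_i\|^2/2}\,\mathbb E\big[\mathbf 1_{\mathcal U}(Z)\cosh\langle c_i,Z\rangle\big]\ge\frac{3N}4e^{-8d_w^2/r_j^2}.$$
Because $\log(3N/4)\ge2^{j-1}$, it follows that $r_j\le4d_w2^{-j/2}$. Combining this with the diameter bound and $q\le\frac12$ yields
$$r_j\le4\sqrt{d_w}\,\min\{1,d_w2^{-j}\}^{1/2}\le4\sqrt{d_w}\,(d_w2^{-j})^q\le4Q2^{-jq}.$$

**Consequences.** We have $\rho(\pi_j(a),\pi_{j-1}(a))\le r_j+r_{j-1}\le10Q2^{-jq}$, which bounds $G$. The choice of $J$ gives $r_J\le2^{-\ell-1}/C\le2^{-\ell-2}$. □

### A.3 Chained estimation

**Lemma 8 (Confidence).** *If the phase reaches Step 4, then $\sup_{\mathcal X_\ell}|\widehat f-f|\le\beta_\ell$ with probability at least $1-\delta_\ell$.*

*Proof.* **One clipped mean.** For every real $z$,
$$e^{\operatorname{clip}_1(z)}\le1+z+|z|^p.$$
For $|z|\le1$, this follows from $e^z\le1+z+z^2$. For $z>1$ the right side exceeds $3$, and for $z<-1$ it exceeds $1$.

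Fix $g$ with $\|g\|_w>0$ and $u>0$. The variables $g(x_i)y_i$ are independent. By (1) and $p\le2$, each has mean $\theta(g):=\mathbb E_w[gf]$ and $p$-th absolute moment at most $M^p\|g\|_w^p=\tau^pu/n$. Apply the scalar inequality to $\pm g(x_i)y_i/\tau$, take expectations, and multiply over $i$. Using $1+x\le e^x$, we get
$$\mathbb E\exp\Big(\pm\frac n\tau\big(\widehat\theta(g,u)-\theta(g)\big)\Big)\le e^u.$$
By Markov's inequality, with probability at least $1-2e^{-u}$,
$$|\widehat\theta(g,u)-\theta(g)|\le\frac{2u\tau}n=2M\|g\|_w\Big(\frac un\Big)^q.\tag{5}$$
This also holds when $\|g\|_w=0$, since both sides vanish.

**Sum along the chain.** At level $j\ge1$, there are at most $2^{2^{j+1}}\le e^{8\cdot2^j}$ pairs $(\pi_j(a),\pi_{j-1}(a))$. Thus (5) holds for every term used in $\widehat f$, except with probability $2e^{-u_0}+2Je^{-u_*}=\delta_\ell$. On this event, telescoping, (4), and Cauchy–Schwarz give, for every $a\in\mathcal X_\ell$,
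$$|\widehat f(a)-\theta(g_{\pi_J(a)})|\le2Mn^{-q}\Big[\sqrt{d_w}\,u_0^q+G\Big(\sum_{j=1}^J(2^{-j}u_j)^{2q}\Big)^{1/2}\Big].$$
Since $2q\le1$, the inner sum is at most $8J+u_*^{2q}/(4^q-1)\le\frac4q(J+u_*^{2q})$. As $C\ge4/\sqrt q$, the right side is at most $Hn^{-q}$.

**Deterministic errors.** Since $|f|\le B$, we have $|\theta(g_{\pi_J(a)})-\theta(g_a)|\le Br_J$. Moreover, $\theta(g_a)=\langle\phi(a),V^{-1}Af\rangle$, so
$$|f(a)-\theta(g_a)|=\lambda|\langle\phi(a),V^{-1}f\rangle|\le\lambda\|\phi(a)\|_{V^{-1}}\|f\|_{V^{-1}}\le B\sqrt{\lambda d_w}.$$
The three error bounds add up to $\beta(n)$ in (2). □

### A.4 Elimination and regret

*Proof of Theorem 4.* **Proof outline.** We show that each query in phase $\ell$ costs at most $8\Delta_\ell$, bound the number $T_\ell$ of such queries, and sum a geometric series.

**Cost per query.** Since $\sum_\ell\delta_\ell=\delta$, with probability at least $1-\delta$ the conclusion of Lemma 8 holds in all completed phases. Work on this event. If $x^\star\in\mathcal X_\ell$, then $\widehat f(x^\star)\ge f(x^\star)-\beta_\ell\ge\sup\widehat f-2\beta_\ell$. Hence $x^\star$ is never eliminated. Every point $a$ that passes the test in Step 5 satisfies
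$$f(a)\ge\widehat f(x^\star)-3\beta_\ell\ge f(x^\star)-4\Delta_\ell.$$
By continuity, the bound $f(a)\ge f(x^\star)-4\Delta_\ell$ extends to $\mathcal X_{\ell+1}$. Queries in the first phase cost at most $2B=4\Delta_1$. Therefore $R_T\le8\sum_\ell T_\ell\Delta_\ell$.

**Phase lengths.** Suppose the phase passes the test in Step 1. By Lemma 7, the last two terms of $\beta(n)$ sum to at most $\Delta_\ell/2$. Hence $n_\ell$ exists, and $H\ge B$ gives
$$2^\ell\le(H/\Delta_\ell)^{1/q}\le n_\ell\le\big\lceil(2H/\Delta_\ell)^{1/q}\big\rceil\le(3H/\Delta_\ell)^{1/q}.\tag{6}$$
Completed phases have $n_\ell\le T$, so every initiated phase has $\ell\le1+\log_2T$. Also $d_w\le\operatorname{Tr}A/\lambda\le T$. Thus $J=O(\log(eT))$ and $u_0\le u_*=O(\log(eT/\delta))$, with constants depending only on $\epsilon$ and $C$. Substituting Lemmas 6 and 7 into (2) gives
$$3H\le K:=C''\Lambda M\Gamma^{\frac12+q}$$
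for some $C''\ge12$ depending only on $\epsilon$ and $C$. By (6) and $T_\ell\le n_\ell$,
$$T_\ell\le(K/\Delta_\ell)^{1/q}.\tag{7}$$
If the phase instead stops in Step 1, then $\Delta_\ell<4B\sqrt{8\Gamma/T}\le KT^{-q}$. In that case, (7) follows from $T_\ell\le T$.

**Summation.** Put $\Delta_*:=KT^{-q}$. When $\Delta_\ell>\Delta_*$, (7) and $1/q\ge2$ give $T_\ell\le T(\Delta_*/\Delta_\ell)^2$. The other phases contain at most $T$ rounds in total. Hence
$$R_T\le8T\Delta_*\Big(1+\sum_{\ell:\Delta_\ell>\Delta_*}\frac{\Delta_*}{\Delta_\ell}\Big)\le24KT^{1-q}.$$
Substituting the definitions of $K$, $M$, $\Gamma$, and $q$ proves the theorem. □

## B PROOF OF THE UPPER BOUND FOR CLIPPED GP-UCB

### B.1 Self-normalized concentration

We use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $1/\delta$ with probability at most $\delta$.

**Lemma 9 (Self-normalized bound).** *Let $\xi_t$ be $\mathcal F_t$-measurable, with $\mathbb E_t\xi_t=0$ and $s_t|\xi_t|\le1$. Put $S_t:=\sum_{i\le t}\xi_i\phi(x_i)$ and $\nu_t:=\mathbb E_t[s_t^2\xi_t^2]$. With probability at least $1-\delta$,*
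$$\|S_t\|_{W_t^{-1}}\le\log\frac e\delta+\frac32\sum_{i\le t}\nu_i\qquad\text{for all }t\le T.$$

*Proof.* Set $h_t(S):=(1+\|S\|^2_{W_t^{-1}})^{1/2}$ and $D_t:=h_{t-1}(S_t)-h_{t-1}(S_{t-1})$. Since $W_t\succeq W_{t-1}$, we have $h_t\le h_{t-1}$, and so $h_t(S_t)\le1+\sum_{i\le t}D_i$.

The triangle inequality gives $|D_t|\le s_t|\xi_t|\le1$. Expanding the square gives $\mathbb E_t[h_{t-1}(S_t)^2]=h_{t-1}(S_{t-1})^2+\nu_t$. Jensen's inequality and $h_{t-1}\ge1$ then give $\mathbb E_tD_t\le\nu_t/2$. Therefore
$$\mathbb E_te^{D_t}\le1+\mathbb E_tD_t+\mathbb E_tD_t^2\le e^{3\nu_t/2}.$$
Apply Ville's inequality to $\exp\sum_{i\le t}(D_i-\frac32\nu_i)$. □

### B.2 Confidence and regret

*Proof of Theorem 5.* **Proof outline.** We split each clipped reward into signal, bias, and centered noise. The choice of $b$ makes both the bias and the noise contribute $O(\alpha)$ to $\|\mu_t-f\|_{W_t}$.

**Bias and variance.** Write $z_t=f(x_t)+m_t+\xi_t$, where $\xi_t:=z_t-\mathbb E_tz_t$. For $\tau>0$, we have $|y-\operatorname{clip}_\tau y|\le|y|^p\tau^{-\epsilon}$ and $(\operatorname{clip}_\tau y)^2\le|y|^p\tau^{2-p}$. Taking $\tau=b/s_t$ and using (1) gives
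$$|m_t|\le M\Big(\frac{Ms_t}b\Big)^\epsilon,\qquad \mathbb E_t[s_t^2\xi_t^2]\le b^2\Big(\frac{Ms_t}b\Big)^p,\qquad s_t|\xi_t|\le2b.$$
These bounds also hold when $s_t=0$. For $0<r\le2$, Lemma 3, concavity, and (3) imply
$$\sum_{t\le T}\Big(\frac{Ms_t}b\Big)^r\le T\Big(\frac Mb\sqrt{\frac\Gamma T}\Big)^r=T\Big(\frac{L\Gamma}T\Big)^{r/p}.$$
Taking $r=2\epsilon$ and $r=p$ yields
$$\sum_{t\le T}m_t^2\le\alpha^2,\qquad \sum_{t\le T}\mathbb E_t[s_t^2\xi_t^2]\le b^2L\Gamma.\tag{8}$$

**Confidence.** By the definition of $\mu_t$,
$$W_t(\mu_t-f)=-f+\sum_{i\le t}m_i\phi(x_i)+\sum_{i\le t}\xi_i\phi(x_i).$$
We bound the three terms in the norm $\|\cdot\|_{W_t^{-1}}$. The first has norm at most $B\le M\le\alpha$. The second has norm at most $\alpha$, because (8) gives, for every $u\in\mathcal H_k$,
$$\Big\langle u,\sum_{i\le t}m_i\phi(x_i)\Big\rangle\le\alpha\Big(\sum_{i\le t}u(x_i)^2\Big)^{1/2}\le\alpha\|u\|_{W_t}.$$
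For the third, apply Lemma 9 to $\xi_t/(2b\sqrt\Gamma)$, which is allowed since $\Gamma\ge1$. By (8), with probability at least $1-\delta$, this term has norm at most $2b\sqrt\Gamma\,(L+\frac38L)\le3\alpha$ for all $t\le T$. On that event $\|\mu_t-f\|_{W_t}\le5\alpha$, and hence
$$|\mu_t(x)-f(x)|\le5\alpha\,\sigma_t(x)\qquad\text{for all }x\in\mathcal X,\ 0\le t\le T.$$

**Regret.** On the same event, the choice of $x_t$ gives $f(x^\star)\le\mu_{t-1}(x_t)+5\alpha s_t\le f(x_t)+10\alpha s_t$. By Cauchy–Schwarz and Lemma 3,
$$R_T\le10\alpha\sqrt{T\Gamma}=10ML^q\,\Gamma^{\frac12+q}T^{1-q}\le30ML^q(1\vee\gamma_T)^{\frac12+q}T^{1-q}.\qquad\square$$
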